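\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}
\newtheorem{example}{\bf Example}
\theoremstyle{definition}
\newtheorem{definition}{\bf Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\herm}{{\sf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\opt}{opt}

\title{On a Min-Max Theorem for Centered Gaussian Self Kronecker
Products on Flat Sets of Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

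\begin{document}
\maketitle

\begin{abstract}
We prove an analogue of Gordon's min-max theorem for the covariance sketch
$X\mapsto AXA^\herm-\tr(X)I_n$, where $A$ is a real standard Gaussian
$n\times N$ matrix. On diagonal matrices this map is the centered self
Khatri-Rao product. We consider sets in the Frobenius unit ball which have
Gaussian width $O(n)$, whose elements have operator norm below $n^{-1/2}$ by
logarithmic factors, and whose differences are almost not expanded by
$A/\sqrt n$. For every convex set of this kind we determine the smallest norm
of the sketch, whose natural scale is $n$, up to an error $o(n)$. Without
convexity we obtain a lower bound. The answer is a variational formula over
spectra. It can differ from the answer for $n(n+1)/2$ independent Gaussian
measurements, but agrees with it on diagonal, narrowly banded and Toeplitz
matrices when $\log N$ is at most a small power of $n$. For such models we
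obtain the leading-order error of covariance matching under a convex prior of
bounded spectrum and fixed trace, in a regime where the sample size and the
squared error exceed $n$ by logarithmic factors. We also find the sharp
threshold $n^2\sim4s\log(N^2/s)$ for stable approximate recovery, under
$\ell_1$ and row-sum constraints, of a matrix with $s$ well distributed entries
of comparable size above a known diagonal.
\end{abstract}

\section{Introduction}
When a random vector in $\RR^N$ with covariance $X$ is observed through an
$n\times N$ matrix $A$, its second moments are available only in the form
$AXA^\herm$. Covariance matching estimates $X$ from a noisy version of this
matrix and from prior knowledge of the structure of $X$. The unknown is
diagonal in activity detection \cite{FHJC}, Toeplitz or banded in spectrum
estimation \cite{Romero}, and sparse with unknown pattern in covariance
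sketching \cite{DSBN}. The observation consists of $m=n(n+1)/2$ numbers. The
basic question is whether they are worth as much as $m$ unstructured
measurements.

For a measurement map with iid Gaussian entries there is an exact theory.
Gordon's min-max theorem \cite{Gordon} bounds the smallest norm of the image of
an arbitrary set, and for convex sets the bound is tight \cite{Stojnic,TOH}.
This gives thresholds with sharp constants \cite{CRPW,ALMT} and the error of
least squares under a general convex constraint \cite{Han}.

For $AXA^\herm$ most results concern the order of magnitude. Fengler and Jung
\cite{FJ} showed that centering turns the self Khatri-Rao (KR) product into a
restricted isometry of order $n^2/\log^2(eN/n^2)$, see also \cite{JJ,FHJC}. In
\cite{DSBN} a matrix with $d$ entries per row is recovered exactly from a
sparse binary sketch with $n=O(\sqrt{dN}\log N)$. A sharp transition was
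observed for KR products in \cite{CSLY} and computed in \cite{LMXW} under a
universality conjecture. The universality theorems known to us require
independent entries \cite{OT}, independent measurements \cite{ASH}, or
separable penalties \cite{DSL,Proj}. Closest in spirit is \cite{BM}, which
proves a Gaussian equivalence for approximate ellipsoid fitting. That problem
involves the transpose of the self KR product, whose rows are independent. For
non-diagonal $X$, however, the map $X\mapsto AXA^\herm$ has neither independent
rows nor independent columns.

Here we prove a min-max theorem for this map itself. More precisely, let $A$
have iid $\mathcal N(0,1)$ entries and rows $g_1,\dots,g_n$. Let $\Sym^N$ be
the space of symmetric matrices with the Frobenius inner product. The
\emph{centered self Kronecker product} is
\begin{equation}
\Phi:\Sym^N\to\Sym^n,\qquad
\Phi X=\tfrac1{\sqrt2}\left(AXA^\herm-\tr(X)I_n\right).
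\end{equation}
It has the same mean and covariance as a standard Gaussian map. Let $G$ and $H$
be independent standard Gaussian vectors in $\Sym^N$ and $\Sym^n$. For a
Gaussian map, the smallest norm of the image of a convex subset $T$ of the unit
ball is essentially the positive part of
\begin{equation}\label{eq:VG}
V_G(T)=\EE\min_{X\in T}\left[\sqrt m\,\|X\|_F+\ip GX\right].
\end{equation}
For $\lambda\in\RR^n$ let $\cO_\lambda\subset\Sym^n$ be the set of matrices
with spectrum $\lambda$, and put
\begin{equation}
h(\lambda)=\EE\max_{Y\in\cO_\lambda}\ip HY,\qquad
Z_\lambda=\tfrac1{\sqrt2}\sum_{j}\lambda_j(g_jg_j^\herm-I_N).
\end{equation}
Our replacement for \eqref{eq:VG} is
\begin{equation}\label{eq:V}
V^-(T)=\max_{\|\lambda\|_2\le1}V^-_\lambda(T),\qquad
V^-_\lambda(T)=\EE\min_{X\in T}\left[h(\lambda)\|X\|_F+\ip{Z_\lambda}X\right].
\end{equation}
We define $V^+$ and $V_\lambda^+$ in the same way, with a maximum over $T$. The
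results are as follows.
\begin{enumerate}
\item For convex $T$ we have $\min_T\|\Phi X\|_F=V^-(T)+o(n)$. Without
convexity, $V^-(T)$ and $V^+(T)$ still bound $\|\Phi X\|_F$ from below and
above (Theorem~\ref{thm:main}). We assume that $T$ has Gaussian width $O(n)$,
that it is \emph{flat}, meaning that its operator norms are below $n^{-1/2}$ by
logarithmic factors, and that $A/\sqrt n$ almost does not expand $T-T$.
\item If $T$ also lies in a subspace of small degree, such as the diagonal
matrices, then $V^-(T)=V_G(T)_++o(n)$ (Theorem~\ref{thm:univ}). The sketch is
then worth $m$ Gaussian measurements, whatever the shape of $T$. Without the
degree condition this is false (Example~\ref{ex:nonuniv}).
\item For convex priors in such a subspace, with bounded spectrum and fixed
trace, the error of covariance matching is given by a scalar minimization
(Theorem~\ref{thm:risk}). This holds when the sample size and the effective
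noise variance exceed $n$ by logarithmic factors, the predicted residual is
non-negative, and the predicted error is at most of the order of the noise.
\item For well distributed sparse matrices with entries of comparable size we
find the threshold for stable approximate recovery under $\ell_1$ and row-sum
constraints, including its constant (Theorem~\ref{thm:sparse}).
\end{enumerate}

The proof writes $\|\Phi X\|_F$ as a maximum over test matrices $Y$. For flat
$Y$ and a coarse version of $T$ we use a known comparison between quadratic and
Gaussian processes \cite{NPV,PT}. That comparison does not cover the fine
scales of $T$ or the large eigenvalues of $Y$, and both can behave in a
non-Gaussian way. The main point is that these two parts gain almost nothing
from optimizing the eigenvectors of $Y$. They can be kept as they are, which is
why $Z_\lambda$ appears in \eqref{eq:V}.

\begin{example}[KR products]
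If $A$ has columns $a_i$, then
$\sqrt2\,\Phi\diag(x)=\sum_ix_i(a_ia_i^\herm-I_n)$. Up to normalization this is
the centered self KR product of \cite{FJ}.
\end{example}
\begin{example}[Sampling noise]\label{ex:noise}
Let $A'$ be a standard Gaussian $n\times M$ matrix. The error
$A'A'^\herm/M-I_n$ of a white sample covariance is $\sqrt2$ times the sketch of
$I_M/M$ by $A'$. Sampling noise can thus be treated as an additional diagonal
block of $X$.
\end{example}
\begin{example}[Low rank]\label{ex:lowrank}
Let $N=n+2$ and let $T$ be the unit sphere of
$\{e_1v^\herm+ve_1^\herm:v\perp e_1\}$. Some $v\neq0$ of this form has $Av=0$,
so $\min_T\|\Phi X\|_F=0$. But \eqref{eq:sc} below gives
$V^-(T)\ge\sqrt{m-n}-\sqrt{n+1}$. Hence \eqref{eq:V} cannot describe all sets.
\end{example}

\section{A Min-Max Theorem for Centered Kronecker Products}
We assume $n,N\ge2$ and write $\ell=\log(nN)$. The operator norm is
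$\|\cdot\|$, and $c,C>0$ are absolute constants. For a non-empty compact set
$T\subset\Sym^N$ put
\begin{equation}
w(T)=\EE\max_{X\in T}\ip GX,\quad
\rho=\sqrt n\max_{X\in T}\|X\|,\quad
\chi=\EE\max_{D\in T-T}\left(\frac{\|AD\|_F^2}n-\|D\|_F^2\right).
\end{equation}
\begin{definition}
The set $T$ is \emph{$(\delta,K)$-admissible} if it lies in the Frobenius unit
ball and
\begin{equation}
w(T)\le Kn,\qquad \ell^3(\rho+\chi)\le\delta,\qquad \ell\le\delta n .
\end{equation}
\end{definition}
The quantity $\chi$ involves only the one-sided sketch. General bounds for it
are given in \cite{KMR}, and we will estimate it directly in our applications.

We record three bounds for $T$ in the unit ball. The function
$t\mapsto\EE\max_{D\in T-T}\sum_jt_j(\|Dg_j\|_2^2-\|D\|_F^2)$ is convex. By
Jensen's inequality it is smallest in each coordinate at $t_j=0$, so it is
non-decreasing in each $t_j\ge0$. By rotation invariance, for every
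$Y\in\Sym^n$ and $\mathcal D\subset T-T$,
\begin{equation}\label{eq:weighted}
\EE\sup_{D\in\mathcal D}\|YAD\|_F
\le\|Y\|_F\sup_{D\in\mathcal D}\|D\|_F+\|Y\|\sqrt{n\chi}.
\end{equation}
Subtracting a fixed element of $T$ gives
\begin{equation}\label{eq:weightedT}
\EE\max_{X\in T}\|YAX\|_F\le3\|Y\|_F+\|Y\|\sqrt{n\chi}.
\end{equation}
Finally, $\|\Phi X\|_F\le\|A\|_F^2+\sqrt{nN}$, so
\begin{equation}\label{eq:crude}
\EE\max_{X\in T}\|\Phi X\|_F\le2nN .
\end{equation}
Discretizing the test matrices to precision $(nN)^{-1}$ therefore changes
expectations by at most $2$. All three bounds remain true if rows of $A$ are
deleted.

\subsection{Comparison and Concentration for Quadratic Forms}
We use the following form of the inequalities of Gordon and Slepian.
\begin{theorem}[\cite{Gordon}, see also {\cite[Ch.~3]{LT}} and \cite{TOH}]
\label{thm:gordon}
Let $(X_i)$ and $(Y_j)$ be finite families in the unit balls of $\Sym^N$ and
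$\Sym^n$, and let $c_i\in\RR$. Let $(\gamma_{ij})$ be centered Gaussian with
covariance $\ip{X_i}{X_{i'}}\ip{Y_j}{Y_{j'}}$, and put
$\eta_{ij}=\|X_i\|_F\ip H{Y_j}+\|Y_j\|_F\ip G{X_i}$. Then
\begin{align}
\EE\min_i\max_j(\gamma_{ij}+c_i)&\ge\EE\min_i\max_j(\eta_{ij}+c_i)-1,\\
\EE\max_j\opt_i(\gamma_{ij}+c_i)&\le\EE\max_j\opt_i(\eta_{ij}+c_i)+1 .
\end{align}
Here and below $\opt$ stands either for $\min$ throughout or for $\max$
throughout.
\end{theorem}
The terms $\pm1$ account for the scalar Gaussian variable that is usually added
to equalize the variances. We also need the majorizing measure theorem.
\begin{theorem}[{\cite[Ch.~2]{Talagrand}}]\label{thm:mm}
There are partitions $\mathcal P_\nu$, $\nu\ge0$, of $T$ into at most
$2^{2^\nu}$ cells such that, for every $X\in T$, the cells $\mathcal P_\nu(X)$
containing $X$ satisfy
$\sum_\nu2^{\nu/2}\operatorname{diam}\mathcal P_\nu(X)\le Cw(T)$.
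\end{theorem}

In the next two lemmas $a$ is a standard Gaussian vector. They will be applied
with $a=\operatorname{vec}(A)$ and $Q=X\otimes Y$, for which
\begin{equation}
\ip Y{\Phi X}=\tfrac1{\sqrt2}(a^\herm Qa-\tr Q),\qquad
\|Qa\|_2=\|YAX\|_F,\qquad \|Q\|=\|X\|\|Y\| .
\end{equation}

\begin{lemma}\label{lem:conc}
Let $\mathcal Q$ be a bounded family of symmetric matrices. Suppose that
$|F(a)-F(a')|\le\sup_{Q\in\mathcal Q}|a^\herm Qa-a'^\herm Qa'|$ for all $a,a'$.
Then for $q\ge2$
\begin{equation}
\|F-\EE F\|_{L_q}\le C\sqrt q\;\EE\sup_{Q\in\mathcal Q}\|Qa\|_2
+Cq\sup_{Q\in\mathcal Q}\|Q\| .
\end{equation}
\end{lemma}
\begin{proof}
The function $F$ is locally Lipschitz, and
$\|\nabla F(a)\|_2\le2\sup_Q\|Qa\|_2$ almost everywhere. The last supremum is
Lipschitz with constant $\sup_Q\|Q\|$. Apply the inequality
$\|f-\EE f\|_{L_q}\le C\sqrt q\,\|\,\|\nabla f\|_2\|_{L_q}$ of Maurey and
Pisier \cite{Pisier} to both functions.
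\end{proof}

The second lemma is an instance of the comparison method of \cite{NPV,PT}. We
include the short proof.
\begin{lemma}\label{lem:comp}
Let $L\ge1$ and let $(Q_{ij})$ be an array of at most $e^L$ symmetric matrices
with $\|Q_{ij}\|_F\le1$ and $\|Q_{ij}\|\le\theta\le L^{-1/2}$. Put
$\xi_{ij}=(a^\herm Q_{ij}a-\tr Q_{ij})/\sqrt2$, and let $\gamma$ be a centered
Gaussian array with the same covariance. Let $F(z)$ be obtained from
$(z_{ij}+c_{ij})$, with arbitrary constants $c_{ij}$, by a minimum or maximum
over one index followed by a minimum or maximum over the other. Then
\begin{equation}
|\EE F(\xi)-\EE F(\gamma)|\le C\theta^{1/2}L^{3/4}.
\end{equation}
\end{lemma}
\begin{proof}
Write $\alpha=(i,j)$. Replace each maximum and minimum by
$\pm\beta^{-1}\log\sum\exp(\pm\beta\,\cdot)$. The resulting function $f$
satisfies $|f-F|\le L/\beta$ and
$\sum_{\alpha,\alpha'}|\partial_\alpha\partial_{\alpha'}f|\le4\beta$. Gaussian
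integration by parts gives
$\EE[(a^\herm Qa-\tr Q)u(a)]=\EE\ip{Qa}{\nabla u(a)}$. Hence, for any
independent centered Gaussian $\gamma$,
\begin{equation}\label{eq:stein}
\EE f(\xi)-\EE f(\gamma)=\frac12\int_0^1
\EE\left\langle\Gamma-\operatorname{Cov}\gamma,\;
\nabla^2f\left(\sqrt t\,\xi+\sqrt{1-t}\,\gamma\right)\right\rangle dt,
\end{equation}
where $\Gamma_{\alpha\alpha'}=\ip{Q_\alpha a}{Q_{\alpha'}a}$. In our case
$\operatorname{Cov}\gamma=\EE\Gamma$. We have
$\|Q_\alpha Q_{\alpha'}\|_F\le\theta$ and
$\|Q_\alpha Q_{\alpha'}\|\le\theta^2$. The Hanson-Wright inequality \cite{RV}
and a union bound show that the largest entry of $|\Gamma-\EE\Gamma|$ has
expectation at most $C(\theta\sqrt L+\theta^2L)\le C\theta\sqrt L$. The total
error is at most $2L/\beta+C\beta\theta\sqrt L$. Now optimize $\beta$.
\end{proof}

\subsection{The Case of Flat Test Matrices}
In this subsection and the next we fix $\eps\in(0,1)$ and $K\ge1$. Constants
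that depend on them are denoted by $C_*$. The set $T$ is
$(\delta,K)$-admissible, with $\delta$ sufficiently small in terms of $\eps$
and $K$. Put
\begin{equation}
k=\left\lfloor\frac{\eps^2n}\ell\right\rfloor,\qquad
b=\frac1\eps\sqrt{\frac\ell n},\qquad
\theta=\frac{b\rho}{\sqrt n}=\frac{\rho\sqrt\ell}{\eps n}.
\end{equation}
Then $1\le k<n$. Let $A_1$ consist of the last $n-k$ rows of $A$, and let
$\Phi_1$ be its centered self Kronecker product. For $\mu\in\RR^{n-k}$ we
define $\cO_\mu$ and $h(\mu)$ in dimension $n-k$, and $Z_\mu$ from the rows of
$A_1$.

\begin{proposition}\label{prop:flat}
Let $\|\mu\|_2\le1$ and $\|\mu\|_\infty\le b$, and let $\psi:T\to\RR$ be any
continuous function. Put
$v_{\opt}=\EE\opt_{X\in T}[\psi(X)+h(\mu)\|X\|_F+\ip{Z_\mu}X]$. Then
\begin{align}
\EE\min_{X\in T}\max_{Y\in\cO_\mu}\left[\psi(X)+\ip Y{\Phi_1X}\right]
&\ge v_{\min}-C\eps n,\label{eq:flatlow}\\
\EE\max_{Y\in\cO_\mu}\opt_{X\in T}\left[\psi(X)+\ip Y{\Phi_1X}\right]
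&\le v_{\opt}+C\eps n.\label{eq:flatup}
\end{align}
\end{proposition}
\begin{proof}
By \eqref{eq:crude} we may replace $\cO_\mu$ by an $(nN)^{-1}$-net $(Y_j)$ of
it which contains $Y_1=\diag(\mu)$ and has at most $\exp(Cn^2\ell)$ elements.

\emph{Step 1: cells.} Let $\nu_0$ be the least integer with
$2^{\nu_0}\ge n^2\ell$. By Theorem~\ref{thm:mm}, every $X\in T$ has a level
$\nu\in[\nu_0,\nu_0+CK/\eps]$ with
$2^{\nu/2}\operatorname{diam}\mathcal P_\nu(X)\le\eps n$. So $T$ is covered by
cells $T_i$ of levels $\nu(i)$ in this range, whose diameters $d_i$ satisfy
\begin{equation}\label{eq:cells}
2^{\nu(i)/2}d_i\le\eps n,\qquad\text{and in particular}\qquad d_i\le\eps .
\end{equation}
The number of pairs $(i,j)$ is at most $e^L$, with $L=C_*n^2\ell$. Choose
points $X_i\in T_i$.

\emph{Step 2: each cell is replaced by a constant.} Define
\begin{equation}
S_{ij}=\opt_{X\in \overline{T_i}}\left[\psi(X)+\ip{Y_j}{\Phi_1(X-X_i)}\right],
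\qquad c_i=\EE S_{ij},
\end{equation}
with $\opt=\min$ for \eqref{eq:flatlow}. By rotation invariance $c_i$ does not
depend on $j$. Lemma~\ref{lem:conc} and \eqref{eq:weighted}, with
$q_i=C2^{\nu(i)}\le C_*n^2\ell$, give
\begin{equation}
\|S_{ij}-c_i\|_{L_{q_i}}
\le C\sqrt{q_i}\left(d_i+b\sqrt{n\chi}\right)+Cq_i\theta
\le C\eps n+C_*n\left(\ell\sqrt\chi+\ell^{3/2}\rho\right)\le C\eps n .
\end{equation}
There are at most $\exp(C2^\nu)$ pairs $(i,j)$ of level $\nu$. Take the
constant in $q_i$ large enough. Markov's inequality and a union bound, summed
over the levels, then give
\begin{equation}\label{eq:freeze}
\EE\max_{i,j}|S_{ij}-c_i|\le C\eps n .
\end{equation}
Put $\xi_{ij}=\ip{Y_j}{\Phi_1X_i}$. The random variable in \eqref{eq:flatup}
equals $\max_j\opt_i(\xi_{ij}+S_{ij})$. The one in \eqref{eq:flatlow} is at
least $\min_i\max_j(\xi_{ij}+S_{ij})$, because $\min\max\ge\max\min$ within
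each cell. By \eqref{eq:freeze} we may replace $S_{ij}$ by $c_i$ in both.

\emph{Step 3: comparison.} We have $\theta\sqrt L\le C_*\rho\ell\le1$ and
\begin{equation}
\theta^{1/2}L^{3/4}\le C_*n\ell\sqrt\rho\le\eps n .
\end{equation}
So Lemma~\ref{lem:comp} lets us replace $\xi_{ij}$ by the array $\gamma_{ij}$
of Theorem~\ref{thm:gordon}, and that theorem lets us pass to $\eta_{ij}$ in
the required direction. All $Y_j$ have norm $\|\mu\|_2$, so for every $i$ the
best $j$ is the one that maximizes $\ip H{Y_j}$. By Gaussian concentration this
maximum is within $C$ of $h(\mu)$ in $L_1$. Up to $C\eps n$, the left side of
\eqref{eq:flatlow} is thus at least, and that of \eqref{eq:flatup} at most,
\begin{equation}\label{eq:aux}
\EE\opt_i\left[h(\mu)\|X_i\|_F+\|\mu\|_2\ip G{X_i}+c_i\right].
\end{equation}

\emph{Step 4: the cells are restored.} Apply Lemma~\ref{lem:comp} again, now
with the single test matrix $Y_1$. It replaces $\|\mu\|_2\ip G{X_i}$ in
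\eqref{eq:aux} by $\xi_{i1}=\ip{Z_\mu}{X_i}$. By \eqref{eq:freeze} we can then
replace $c_i$ by $S_{i1}$. Up to $C\eps n$, \eqref{eq:aux} becomes
\begin{equation}
\EE\opt_i\opt_{X\in\overline{T_i}}
\left[\psi(X)+h(\mu)\|X_i\|_F+\ip{Z_\mu}X\right].
\end{equation}
Since $0\le h(\mu)\le n$ and $d_i\le\eps$, this is within $\eps n$ of
$v_{\opt}$.
\end{proof}

\subsection{General Test Matrices}
The function $\psi$ in Proposition~\ref{prop:flat} can absorb the $k$ largest
eigenvalues of a test matrix, as long as their eigenvectors are fixed. It
remains to show that optimizing these eigenvectors has little effect. This
leads to the main result.

\begin{theorem}\label{thm:main}
For all $\eps\in(0,1)$ and $K\ge1$ there is $\delta>0$ with the following
property. If $T$ is $(\delta,K)$-admissible, then with probability at least
$1-C\exp(-c\eps^2n)$
\begin{equation}\label{eq:main}
V^-(T)-\eps n\le\|\Phi X\|_F\le V^+(T)+\eps n\qquad\text{for all }X\in T .
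\end{equation}
If $T$ is also convex, then with the same probability
\begin{equation}\label{eq:mainconvex}
\Big|\min_{X\in T}\|\Phi X\|_F-V^-(T)\Big|\le\eps n .
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:weightedT} with $Y=I_n$ we have
$\EE\max_T\|AX\|_F\le C\sqrt n$. Lemma~\ref{lem:conc} with $q=c\eps^2n$ then
shows that $\opt_T\|\Phi X\|_F$ is within $\eps n$ of its mean with the stated
probability. It suffices to prove the claims for the means, with error
$C\eps n$, and to rescale $\eps$.

\emph{Step 1: nets.} Order each spectrum $\lambda$ in the unit ball by
decreasing modulus, so that $|\lambda_j|\le j^{-1/2}$. Write
$\lambda=(\lambda',\mu)$ with $\lambda'\in\RR^k$. Then $\|\mu\|_\infty\le b$.
Round the entries of $\lambda$ towards zero to multiples of $(nN)^{-4}$. This
leaves at most $\exp(Cn\ell)$ spectra. Round the entries of each orthogonal
matrix in the same way and apply Gram-Schmidt to its columns. This gives a
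finite set $\mathcal U$ of orthogonal matrices in which, for every $j$, the
first $j$ columns take at most $\exp(Cjn\ell)$ values. The two roundings move
$U\diag(\lambda)U^\herm$ by at most $(nN)^{-1}$.

We claim that for every $\lambda$
\begin{equation}\label{eq:h}
h(\mu)\le h(\lambda)\le h(\mu)+C\eps n .
\end{equation}
For fixed $U$ the variable
$\max_{Y\in\cO_\mu}\ip H{U(\diag(\lambda')\oplus Y)U^\herm}$ is $1$-Lipschitz
in $H$ and has mean $h(\mu)$. This proves the first inequality. The variable
depends on $U$ only through its first $k$ columns. So its maximum over
$\mathcal U$ has mean at most $h(\mu)+C\sqrt{kn\ell}$, which proves the second.

\emph{Step 2: the lower bound.} Fix $\lambda$ and test $\Phi X$ against the
matrices $\diag(\lambda')\oplus Y$ with $Y\in\cO_\mu$. Condition on
$g_1,\dots,g_k$ and apply \eqref{eq:flatlow} with
$\psi(X)=\ip{Z_{(\lambda',0)}}X$. Together with \eqref{eq:h} this gives
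$\EE\min_T\|\Phi X\|_F\ge V_\lambda^-(T)-C\eps n$.

\emph{Step 3: reduction of the upper bounds.} We have
\begin{equation}
\opt_{X\in T}\|\Phi X\|_F=\max_{\|Y\|_F\le1}\opt_{X\in T}\ip Y{\Phi X}.
\end{equation}
This is clear for $\opt=\max$. For $\opt=\min$ and convex $T$ it is the minimax
theorem. By Step~1 and \eqref{eq:crude} it suffices to bound the maximum, over
rounded $\lambda$ and $U\in\mathcal U$, of
\begin{equation}
\Psi(\lambda,U)=\max_{Y\in\cO_\mu}\opt_{X\in T}
\ip{U(\diag(\lambda')\oplus Y)U^\herm}{\Phi X}.
\end{equation}
For fixed $(\lambda,U)$, rotation invariance, \eqref{eq:flatup} with the same
$\psi$, and \eqref{eq:h} give
\begin{equation}\label{eq:meanPsi}
\EE\Psi(\lambda,U)\le V^\pm(T)+C\eps n,
\end{equation}
where the sign corresponds to the choice of $\opt$.

\emph{Step 4: the leading eigenvectors.} The variable $\Psi(\lambda,U)$ is a
function, determined by $\lambda$, of the independent Gaussian rows of
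$U^\herm A$. Reveal these rows in blocks: first
$B_t=\{j\le k:2^t\le j<2^{t+1}\}$ for $0\le t\le\log_2k$, and then the
remaining $n-k$ rows. The martingale decomposition is
\begin{equation}
\Psi(\lambda,U)-\EE\Psi(\lambda,U)
=\sum_tD_t(\lambda,U)+D_\infty(\lambda,U).
\end{equation}
The difference $D_t$ depends on $U$ only through the columns with index below
$2^{t+1}$. As $(\lambda,U)$ varies there are therefore at most $e^{q}$ distinct
variables $D_t$, with $q=C2^tn\ell$.

Condition on the earlier blocks. As a function of block $B_t$, $\Psi$ satisfies
the hypothesis of Lemma~\ref{lem:conc} with
$\mathcal Q=\{X\otimes\diag(\lambda_{B_t}):X\in T\}$. So does its average over
the later blocks. Since $\|\lambda_{B_t}\|_\infty\le2^{-t/2}$, the bound
\eqref{eq:weightedT} gives
\begin{equation}
\EE\max_{\lambda,U}|D_t|\le e\max_{\lambda,U}\|D_t\|_{L_q}
\le C\sqrt{2^tn\ell}\left(1+2^{-t/2}\sqrt{n\chi}\right)
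+C2^{t/2}\sqrt n\,\ell\rho .
\end{equation}
The sum over $t$ is at most
$C\sqrt{kn\ell}+Cn\ell^{3/2}\sqrt\chi+Cn\ell\rho\le C\eps n$.

The last difference $D_\infty$ depends on $U$ only through its first $k$
columns, because $\Psi$ does. Now the relevant family is
$\mathcal Q=\{X\otimes Y:X\in T,\ Y\in\cO_\mu\}$, and its operator norms are at
most $\theta$. For fixed $Y$ the variable $\max_T\|YA_1X\|_F$ is
$\theta$-Lipschitz in $A_1$, and by \eqref{eq:weightedT} its mean is at most
$3+b\sqrt{n\chi}\le4$. A union bound over the net of $\cO_\mu$ gives
\begin{equation}
\EE\max_{Y\in\cO_\mu}\max_{X\in T}\|YA_1X\|_F\le5+C\theta n\sqrt\ell\le C .
\end{equation}
Lemma~\ref{lem:conc} with $q=Ckn\ell\le C\eps^2n^2$ now yields
$\EE\max_{\lambda,U}|D_\infty|\le C\sqrt q+Cq\theta\le C\eps n$. Together with
\eqref{eq:meanPsi} this proves both upper bounds.
\end{proof}

Two facts help to evaluate $V^-$. First, let $\bar\lambda$ be the mean of the
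ordered spectrum of $H\in\Sym^n$, and put
$\mu^\circ=\bar\lambda/\|\bar\lambda\|_2$. Each eigenvalue is $1$-Lipschitz in
$H$ and so has variance at most $1$. Moreover $\EE\|H\|\le C\sqrt n$. Hence
\begin{equation}\label{eq:sc}
h(\mu^\circ)=\|\bar\lambda\|_2\ge\sqrt{m-n},\qquad
\|\mu^\circ\|_\infty\le C/\sqrt n .
\end{equation}
Second, let $\mu\in\RR^n$ be obtained from $\lambda$ by setting the entries of
modulus above $1/(\eps\sqrt n)$ to zero. Then
$\|\lambda-\mu\|_1\le\eps\sqrt n$, so
$h(\lambda)\le\sqrt m\,\|\mu\|_2+C\eps n$. The matrix $Z_{\lambda-\mu}$ is
centered and independent of $Z_\mu$. By Jensen's inequality,
\begin{equation}\label{eq:drop}
V^-_\lambda(T)\le\EE\min_{X\in T}
\left[\sqrt m\,\|\mu\|_2\|X\|_F+\ip{Z_\mu}X\right]+C\eps n .
\end{equation}

\subsection{Subspaces of Small Degree}
We now give a condition under which \eqref{eq:V} reduces to the Gaussian
formula \eqref{eq:VG}.
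\begin{definition}
The \emph{degree} of a subspace $\cV\subset\Sym^N$ with orthonormal basis
$(E_i)$ is $\Delta=\max\{1,\|\sum_iE_i^2\|\}$. It does not depend on the basis.
\end{definition}
The diagonal matrices have degree $1$. The matrices supported on a fixed
pattern with at most $d$ positions per row have degree at most $d$. The
Toeplitz matrices have degree at most $3+2\log N$, because the basis element of
lag $j\geq1$ has squared operator norm at most $2/(N-j)$.

\begin{theorem}\label{thm:univ}
For all $\eps\in(0,1)$ and $K\ge1$ there is $\delta>0$ with the following
property. Let $T$ be a non-empty compact subset of the unit ball of a subspace
of degree $\Delta$. Suppose that $w(T)\le Kn$, $\ell^3\rho\le\delta$ and
$\ell^8\Delta\le\delta n$. Then $|V^-(T)-V_G(T)_+|\le\eps n$, and with
probability at least $1-C\exp(-c\eps^2n)$
\begin{equation}
\min_{X\in T}\|\Phi X\|_F\ge V_G(T)_+-\eps n .
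\end{equation}
If $T$ is convex, then with the same probability the minimum is at most
$V_G(T)_++\eps n$.
\end{theorem}
In particular, for such a subset of the unit sphere we get Gordon's bound
$\sqrt m-w(T)-\eps n$, with no loss in the constants.
\begin{proof}
Let $\cV$ be the subspace and put $q=4\ell$. Define $P_j:\cV\to\RR^N$ by
$P_jX=Xg_j$. This is a matrix Gaussian series with $\EE P_j^*P_j=I_\cV$ and
$\EE P_jP_j^*=\sum_iE_i^2$. The non-commutative Khintchine inequality, see
\cite[Ch.~4]{Tropp}, gives
$\|\max_j\|P_j\|^2\|_{L_q}\le Cq\Delta$.

For $\|\mu\|_2\le1$ let $\Gamma=\sum_j\mu_j^2P_j^*P_j$ and
$\zeta=\|\Gamma-\|\mu\|_2^2I_\cV\|$. We symmetrize and use the same inequality
once more, as in \cite{Rudelson}. Since
$\sum_j\mu_j^4(P_j^*P_j)^2\preceq\|\mu\|_\infty^2\max_j\|P_j\|^2\,\Gamma$, we
obtain
\begin{equation}\label{eq:zeta}
\|\zeta\|_{L_q}\le Cq\sqrt\Delta\,\|\mu\|_\infty
\left(1+\|\zeta\|_{L_q}\right)^{1/2}.
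\end{equation}
The choice $\mu_j=n^{-1/2}$ shows that $\chi\le C\ell\sqrt{\Delta/n}$. Hence
$T$ is $(C\sqrt\delta,K)$-admissible. By Theorem~\ref{thm:main}, only the claim
about $V^-$ remains. We may assume that $\eps$ is small.

Let $\|\mu\|_\infty\le1/(\eps\sqrt n)$. For small $\delta$, \eqref{eq:zeta}
gives $\|\zeta\|_{L_q}\le\eps^2/e$, and so
\begin{equation}\label{eq:bad}
N^2\,\EE\left[\zeta\mathbf 1_{\{\zeta>\eps^2\}}\right]\le N^2e^{-q}\le1 .
\end{equation}
Consider the function
$F(Z)=-\min_T[\sqrt m\,\|\mu\|_2\|X\|_F+\ip ZX]$ on $\cV$. It is convex and
$1$-Lipschitz. Mollifying its Moreau envelope gives a smooth $f$ with
$|f-F|\le1$ and $0\preceq\nabla^2f\preceq I_\cV$.

Formula \eqref{eq:stein} holds for the projection of $Z_\mu$ onto $\cV$, with
the present $\Gamma$. Apply it with $\gamma$ equal to the projection of
$u_\pm G$, where $u_\pm=(\|\mu\|_2^2\pm\eps^2)_+^{1/2}$. On the event
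$\zeta\le\eps^2$ we have $u_-^2I_\cV\preceq\Gamma\preceq u_+^2I_\cV$, so the
integrand has a fixed sign. Off this event its part of the opposite sign is at
most $N^2\zeta$. By \eqref{eq:bad},
\begin{equation}
\EE F(u_-G)-3\le\EE F(Z_\mu)\le\EE F(u_+G)+3 .
\end{equation}
Moreover $|u_\pm-\|\mu\|_2|\le\eps$ and $\EE\max_T|\ip GX|\le2w(T)+1$.
Therefore
\begin{equation}\label{eq:equiv}
\left|\EE\min_{X\in T}\left[\sqrt m\,\|\mu\|_2\|X\|_F+\ip{Z_\mu}X\right]
-\|\mu\|_2V_G(T)\right|\le CK\eps n .
\end{equation}
With \eqref{eq:drop} this gives $V^-(T)\le V_G(T)_++CK\eps n$. For the reverse
inequality take $\lambda=0$ and $\lambda=\mu^\circ$, and use \eqref{eq:sc} and
\eqref{eq:equiv}. Finally rescale $\eps$.
\end{proof}

\begin{example}[Failure of the Gaussian formula]\label{ex:nonuniv}
Let $N=2n^2$, split $A=(A^{(1)},A^{(2)})$ into halves, and put
$\beta=Cn^{-3/2}$ with $C$ large. Let $T$ consist of the matrices
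$(I_{n^2}/2n)\oplus X'$, where $X'$ has operator norm at most $\beta$ and
nuclear norm at most $n\beta$. Then $\|X'\|_F=O(1/n)$, $\rho=O(n^{-1/2})$,
$\chi=O(1/n)$ and $w(T)=O(\sqrt n)$. So $T$ is convex and admissible for large
$n$, and $V_G(T)\sim\sqrt m/2$.

Let $W$ be $\sqrt2$ times the sketch of the first block, and let $B$ be the
pseudo-inverse of $A^{(2)}$. With high probability $\|W\|=O(\sqrt n)$ and
$\|B\|=O(1/n)$, so the matrix $X'=-BWB^\herm$ of rank at most $n$ is allowed.
For this choice $\Phi X=-\tr(X')I_n/\sqrt2$ has norm $O(1)$. Thus
$V^-(T)=o(n)$, and $Z_\lambda$ cannot be replaced by a Gaussian matrix in
Theorem~\ref{thm:main}.
\end{example}

\subsection{Covariance Matching}
Let $\cK$ be a compact convex subset of a subspace of degree $\Delta$. Assume
that its elements have operator norm at most $1$ and a common trace, and let
$X_0\in\cK$ be positive semidefinite. Given $A$, let $\widehat\Sigma$ be the
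sample covariance of $M$ independent $\mathcal N(0,\Sigma)$ vectors, where
$\Sigma=AX_0A^\herm+\sigma_0^2I_n$ and $\sigma_0\ge0$ is known. Covariance
matching returns any
\begin{equation}\label{eq:LS}
\widehat X\in\arg\min_{X\in\cK}
\|AXA^\herm+\sigma_0^2I_n-\widehat\Sigma\|_F .
\end{equation}
Put $\tau=\tr X_0+\sigma_0^2$ and $\sigma=\tau/\sqrt M$. For $r\ge0$ let
\begin{equation}
\omega(r)=w\big(\{D\in\cK-X_0:\|D\|_F\le r\}\big),\qquad
\phi(r)=\sqrt{m(r^2+\sigma^2)}-\omega(r).
\end{equation}
The function $\omega$ is concave, so $\phi$ is strictly convex. It is the
scalar function that governs constrained least squares with $m$ iid Gaussian
measurements and noise variance $\sigma^2$, compare \cite{Stojnic,TOH,Han}. The
localization argument below follows these works.

\begin{theorem}\label{thm:risk}
For all $\eps\in(0,1)$ and $R\ge1$ there is $\delta>0$ with the following
property. Put $\bar\ell=\log(n(N+M))$ and suppose that
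\begin{equation}
\bar\ell^{\,8}\Delta\le\delta n,\qquad
n\bar\ell^{\,6}\le\delta\min\{M,\sigma^2\}.
\end{equation}
Suppose also that $\phi$ attains its minimum at some $r_*\le R\sigma$, and that
$\phi(r_*)\ge0$. Then with probability at least $1-\eps$
\begin{equation}
\left|\,\|\widehat X-X_0\|_F-r_*\right|\le\eps\sigma .
\end{equation}
\end{theorem}
\begin{proof}
In this proof $o(\cdot)$ refers to $\delta\to0$ with $\eps$ and $R$ fixed, and
holds in probability. We may write
$\widehat\Sigma=\Sigma^{1/2}(A'A'^\herm/M)\Sigma^{1/2}$, with $A'$ as in
Example~\ref{ex:noise} and independent of $A$. The Hanson-Wright inequality and
a net give $\EE\|\Sigma-\tau I_n\|\le C(\sqrt{n\tau}+n)$. This is $o(\tau)$,
since $\tau=\sigma\sqrt M\ge n/\delta$. Also
$\tau\,\EE\|A'A'^\herm/M-I_n\|_F\le\sqrt{2m}\,\sigma$. Uniformly in $X$, the
objective in \eqref{eq:LS} is therefore
\begin{equation}
\sqrt2\,\left\|\widetilde\Phi\big((X-X_0)\oplus D_0\big)\right\|_F+o(n\sigma),
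\qquad D_0=-\frac\tau MI_M,
\end{equation}
where $\widetilde\Phi$ is the centered self Kronecker product of $(A,A')$. Note
that $\|D_0\|_F=\sigma$.

For a closed set $J\subset[0,r_*+\sigma]$ let $T_J$ consist of the matrices
$D\oplus D_0$ with $D\in\cK-X_0$ and $\|D\|_F\in J$. If $T_J$ is not empty,
Theorem~\ref{thm:univ} applies to $T_J/((R+2)\sigma)$. Indeed, the additional
block does not increase the degree, the operator norms are at most
$\max\{2/\sigma,M^{-1/2}\}$, and the width is at most $\sqrt m$ because
$\phi\ge0$.

For $J_0=[0,r_*]$ the set $T_{J_0}$ is convex and
$V_G(T_{J_0})_+\le\phi(r_*)$. So the minimum of $\|\widetilde\Phi\,\cdot\|_F$
over $T_{J_0}$ is at most $\phi(r_*)+o(n\sigma)$.

Now take $J_1=[0,r_*-\eps\sigma]\cup\{r_*+\eps\sigma\}$. Round $\|D\|_F$ up to
a grid in $J_1$ with $O(Rn)$ points, changing it by at most $\sigma/n$. At each
grid point $r$, the maximum of $\ip{-G}D$ over $\|D\|_F\le r$ is $r$-Lipschitz
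in $G$ and has mean $\omega(r)$. Hence
$V_G(T_{J_1})\ge\min_{J_1}\phi-o(n\sigma)$. On $[0,(R+1)\sigma]$ the function
$\phi$ is strongly convex with modulus $\sqrt m/((R+2)^3\sigma)$, so
\begin{equation}
\min_{J_1}\phi\ge\phi(r_*)+cR^{-3}\eps^2n\sigma .
\end{equation}
Thus, with probability at least $1-\eps$, the objective at every point whose
distance from $X_0$ lies in $J_1$ exceeds its value at some point $X_1$ with
distance in $J_0$. This excludes $\|\widehat X-X_0\|_F\in J_1$. It also
excludes $\|\widehat X-X_0\|_F>r_*+\eps\sigma$, since the objective is convex
on the segment from $X_1$ to $\widehat X$.
\end{proof}

For instance, suppose that the tangent cone of $\cK$ at $X_0$ has statistical
dimension $d<m$ \cite{ALMT}. Then $\omega(r)\le r\sqrt d$, so $\phi>0$, and by
concavity all slopes of $\omega$ are at most $\sqrt d$. It follows that
\begin{equation}
r_*^2\le\frac{\tau^2}M\cdot\frac d{n(n+1)/2-d}.
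\end{equation}
This is an explicit trade-off between the sketch size and the number of
samples.

\subsection{Sparse Covariance Matrices}
Sparse matrices with unknown pattern do not lie in a subspace of small degree,
so here we use Theorem~\ref{thm:main} directly. Let $n\to\infty$ and fix
$a_0\in(0,1]$. Let $X_0\in\Sym^N$ have unit diagonal. Assume that each row has
between $1$ and $n^{1/4}$ non-zero off-diagonal entries, with moduli in
$[a_0,1]$. Let $S$ be the support above the diagonal and $s=|S|$. Let $\cK$
consist of all $X\in\Sym^N$ with unit diagonal and
\begin{equation}
\sum_{i,j}|X_{ij}|\le\sum_{i,j}|(X_0)_{ij}|,\qquad
\max_i\sum_j|X_{ij}|\le n^{1/3}.
\end{equation}

\begin{theorem}\label{thm:sparse}
Suppose that $4s\log(N^2/s)/n^2\to\alpha\in(0,\infty)$. Fix $\eta\in(0,a_0]$
and put $r=\eta\sqrt{2s}$. Then, in probability,
\begin{equation}\label{eq:sparse}
\min_{X\in\cK,\ \|X-X_0\|_F\ge r}\
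\frac{\|A(X-X_0)A^\herm\|_F}{n\,\|X-X_0\|_F}
\ \longrightarrow\ (1-\sqrt\alpha)_+ .
\end{equation}
\end{theorem}
So for $\alpha<1$ the sketch stably determines $X_0$ within $\cK$ to any fixed
relative accuracy. For $\alpha\ge1$ there are matrices in $\cK$ at a fixed
relative distance whose sketches differ from that of $X_0$ by $o(nr)$.
\begin{proof}
Put $L_s=\log(N^2/s)$. From $N/2\le s\le Nn^{1/4}$ and $sL_s\asymp n^2$ we get
$N=O(n^2)$, $s\asymp n^2/\log n$ and $\log n\le L_s=O(\log n)$ for large $n$.

Every $D\in\cK-X_0$ has zero diagonal, entrywise $\ell_1$-norm at most $4s$,
and absolute row sums at most $2n^{1/3}$. In particular
$ADA^\herm=\sqrt2\,\Phi D$. Let $r'\asymp r$ and let $T$ be any compact subset
of $(\cK-X_0)/r'$ in the unit ball. Then $\rho=O(n^{-1/6}\sqrt{\log n})$ and
$w(T)=O(\sqrt{s\log n})=O(n)$. For $D\in T-T$ the matrix $D^2$ has entrywise
$\ell_1$-norm $O(n^{1/3})$, and
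\begin{equation}
\|AD\|_F^2/n-\|D\|_F^2=\ip{A^\herm A/n-I_N}{D^2}.
\end{equation}
The largest entry of $|A^\herm A/n-I_N|$ has mean $O(\sqrt{\log(n)/n})$. Hence
$\chi=O(n^{-1/6}\sqrt{\log n})$, and Theorem~\ref{thm:main} applies to $T$ with
error $o(n)$.

Fix a small $\eps>0$. Let $\|\mu\|_2\le1$ and
$\|\mu\|_\infty\le1/(\eps\sqrt n)$. For $i\ne j$ put
$z_{ij}=\sum_l\mu_lA_{li}A_{lj}$, so that
$\ip{Z_\mu}D=\sqrt2\sum_{i<j}z_{ij}D_{ij}$. Given column $i$ of $A$, the
variables $z_{ij}$, $j\ne i$, are iid $\mathcal N(0,v_i)$ with
$v_i=\sum_l\mu_l^2A_{li}^2$. By Bernstein's inequality, a deviation of $v_i$
from $\|\mu\|_2^2$ by any fixed amount has probability exponentially small in
$n$.

\emph{Lower bound.} By convexity we may restrict the minimum in
\eqref{eq:sparse} to $\|D\|_F=r$. Take $\mu=\mu^\circ$ and
$t^2=2(1+\eps)L_s$. We use the subdifferential bound of \cite{CRPW}. The
$\ell_1$ constraint implies
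$\sum_S\sgn(X_0)_{ij}D_{ij}+\sum_{S^c}|D_{ij}|\le0$, where the sums run over
$i<j$. By the Cauchy-Schwarz inequality,
\begin{equation}
-\frac{\ip{Z_\mu}D}{\|D\|_F}\le
\Big(\sum_S\big(z_{ij}+t\sgn(X_0)_{ij}\big)^2
+\sum_{S^c}(|z_{ij}|-t)_+^2\Big)^{1/2}.
\end{equation}
The first sum has mean $s(1+t^2)$. Conditioning on $v_i$ shows that the second
has mean $O(N^2e^{-L_s})+o(1)=O(s)$. With \eqref{eq:sc}, the normalized set
therefore has
\begin{equation}
V^-\ge\sqrt m\left(1-\sqrt{(1+\eps)\alpha}-o(1)\right).
\end{equation}
Apply \eqref{eq:main}, use $\sqrt{2m}\sim n$, and let $\eps\to0$.

\emph{Upper bound.} Put $r'=r\sqrt{1+\eps^2}$. Let $T$ consist of all $D/r'$
such that $D\in\cK-X_0$, $\|D\|_F\le r'$, and $D_{ij}=-\eta\sgn(X_0)_{ij}$ on
$S$. This set is convex, and all these $D$ have $\|D\|_F\ge r$. We bound the
right side of \eqref{eq:drop}. The entries on $S$ contribute a centered term
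which does not depend on $D$. If $\|\mu\|_2<\eps$, the choice $D=0$ off $S$
gives $V^-_\lambda(T)\le C\eps n$.

Otherwise let $t=(1-\eps)\|\mu\|_2\sqrt{2L_s}$, and let $\mathcal E$ be the
graph of pairs outside $S$ with $|z_{ij}|\ge t$. Put
$p=\exp(-(1-\eps)^2L_s)$. Then $Np\ge(s/N)n^\eps\ge n^\eps/2$. Condition on
column $i$ and apply the Chernoff bound. With probability $1-o(1)$, uniformly
in $\mu$, all degrees of $\mathcal E$ equal $Np\,n^{o(1)}$. In particular
$|\mathcal E|/s\to\infty$.

On this event set $D_{ij}=-\eta s\sgn(z_{ij})/|\mathcal E|$ on $\mathcal E$,
and $D_{ij}=0$ on the other pairs outside $S$. This uses exactly the $\ell_1$
mass released on $S$. It adds $o(r)$ to the Frobenius norm and at most
$(s/N)n^{o(1)}\le n^{1/4+o(1)}$ to each row sum. So $D/r'\in T$, and the
entries on $\mathcal E$ contribute at most $-\sqrt2\,\eta st=-rt\sqrt s$ to
$\ip{Z_\mu}D$. On the complementary event take $D=0$ off $S$. We obtain
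\begin{equation}
V^-_\lambda(T)\le\|\mu\|_2\sqrt m\,\big(1-(1-C\eps)\sqrt\alpha\big)+C\eps n
\end{equation}
for large $n$. Now apply \eqref{eq:mainconvex} and let $\eps\to0$.
\end{proof}

\begin{remark}
The proofs use that $A$ is real Gaussian, through rotation invariance and
integration by parts. They do not cover the sub-Gaussian and spherical
ensembles of \cite{FJ}. The powers of $\ell$ have not been optimized. For a
prior of bounded spectrum, flatness means that we resolve Frobenius distances
down to $\sqrt n$ times logarithmic factors. This is a vanishing fraction of
the norm of a signal with about $n^2$ entries of unit size, but we make no
claim about exact recovery. Example~\ref{ex:lowrank} shows that a theory for
all sets would have to account for low-rank directions in a different way.
\end{remark}

\end{document}
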